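# Short Messages Suffice for Linear Bandits on Every Communication Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that agents solving a common linear bandit problem lose almost nothing by restricting their messages to roughly the size of a covariance matrix. For every schedule of contacts that is known in advance, we give a polynomial-time algorithm whose messages and memory take $\tilde O(d^2)$ bits. Its regret is within polylogarithmic factors of the minimax regret with unlimited messages on the same schedule. The schedule may be directed, asynchronous or disconnected, and agents may join and leave. The proof combines a rule for merging overlapping data with an approximate Dilworth theorem. On fixed connected graphs the contact times need not be known, and a path with one contact per agent per round does essentially as well as instant sharing between all agents.

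## 1. Introduction

Agents in a peer to peer network learn fastest if each forwards everything it has heard, but the messages then grow with the network and with time. Forwarding sums keeps them short. However, an observation may reach an agent along several routes, and it is then counted several times.

Korda, Szörényi and Li (2016) resolved this conflict for one pattern of contacts, synchronous and uniformly random gossip. Their DCB algorithm holds data back until it is well mixed. For $N$ agents, $T$ rounds and dimension $d$, it sends $\tilde O(d^2)$ numbers per message and has regret $\tilde O(d\sqrt{NT}+d^3N^3)$. They left asynchronous networks for future work. We show that short messages are essentially free on every known schedule, including schedules on which data never mix.

**Multi-Agent Linear Bandits** A *schedule* is a directed acyclic graph on $n\ge2$ *events*, with a nonempty set $W$ of *acting* events. At an event $v$:

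- an agent reads the messages on the incoming edges;
- if $v\in W$, it is shown an action set $\mathcal D_v$, chooses $x_v\in\mathcal D_v$, and receives $r_v=x_v^\top\theta+\xi_v$;
- it writes a message on each outgoing edge.

An agent's memory is an edge between two of its own events, so bounds on messages also bound memory. We write $u\prec v$ if there is a directed path from $u$ to $v\ne u$.

The sets $\mathcal D_v$ are arbitrary finite subsets of the unit ball of $\mathbb R^d$, of size at most $K$, where $2\le K\le\infty$. They are unknown to the agents and, except in Theorem 3, fixed in advance. We assume $|x^\top\theta|\le1$ for all actions, and $\|\theta\|_2\le S$ for a known $S\ge\sqrt d$. The noise is $\xi_v=\xi_v(x_v)$, where each $\xi_v(x)$ is centred and 1-subGaussian, and the families $\xi_v(\cdot)$ are independent. The regret is
$$\mathcal R=\sum_{v\in W}\max_{x\in\mathcal D_v}(x-x_v)^\top\theta .$$
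Let $\mathcal R^*$ be the smallest worst-case expected regret of any algorithm that knows the schedule, has shared randomness and sends unlimited messages.

**The price of a schedule** Call a subset of $W$ *$k$-sparse* if each of its elements has fewer than $k$ predecessors in it, with respect to $\prec$. Let $\alpha(k,j)$ be the largest size of a union of $j$ such sets. With $\kappa=\min\{d,\lfloor\log_2K\rfloor\}$, define
$$\Psi=\max_{1\le b\le\kappa}\ \max_{k\ge b^2}\ \frac{b}{\sqrt k}\,\alpha\big(k,\lfloor d/b\rfloor\big),$$
where $b$ and $k$ are integers. We compare short and unlimited messages through this quantity.

**The Routed Confidence Ball Algorithm (RCB)** Old data travel in *summaries*, which are copied freely but combined only by averaging. New data travel in *bundles*, which are added and split but never copied. A sufficiently heavy bundle produces a new summary. By concavity of $\ln\det$, this summary improves on the average of those from which it was made, however much they overlap. What remains is the combinatorial problem of routing bundles so that they become heavy quickly.

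**Our main contributions** Theorem 1 shows that RCB has regret $\tilde O(\mathcal R^*)$ on every schedule, with $\tilde O(d^2)$-bit messages. It rests on Proposition 1, a routing theorem for arbitrary partial orders. Theorem 2 gives the minimax rate on every connected graph, with unknown contact times. Theorem 3 allows adaptively chosen action sets, at the cost of at most a further factor $\sqrt d$.

## 2. Linear Bandits and the RCB Algorithm

**Channels** Put $\Lambda=\lceil3\ln(2ndS)\rceil$ and $\lambda=S^{-2}$. The notation $\tilde O$ hides powers of $\Lambda$. RCB runs a *channel* $(s,b)$ for each *stage* $s=1,\dots,\lceil\log_2n\rceil$ and each power of two $b\le\kappa$. There are at most $\Lambda$ stages and at most $\Lambda$ values of $b$. The parameters of channel $(s,b)$ are
$$\rho^{-2}=64\Lambda^3b\,4^s,\qquad k=64\,b\Lambda\rho^{-2},\qquad J=12\Lambda\lfloor d/b\rfloor .$$

**Routings** Each channel has a *routing*, which consists of

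- a set $X\subseteq W$ of *exempt* events;
- $r$ directed paths, called *trunks*;
- for each $u\in W\setminus X$, a directed path from $u$ to a trunk, possibly of length zero, called a *feeder*.

A *down-set* is a set of events closed under taking predecessors. Let $f$ be the maximum, over down-sets $D$, of the number of feeders that start in $D$ and end outside it. The *load* of the routing is $f+rk$. We stop each feeder at its first trunk event, which does not increase $f$.

A routing defines fractions $p(v,v')$ on the edges. If $v$ is on no trunk, $p(v,v')$ is the proportion of the feeders through $v$ that continue to $v'$. If $v$ is on a trunk, we fix one such trunk and put $p=1$ on its next edge, if there is one. All other fractions are zero.

**Sharing Protocol for RCB** In each channel, a message contains an integer *level*, a summary $(A,h)$ and a bundle $(m,A^{\rm old},h^{\rm old},A^{\rm new},h^{\rm new})$. We call $m$ the *mass* of the bundle. Event $v$ does the following in every channel.

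1. *Receive.* Take the highest incoming level, and the summary on the first edge that has this level. Add up the bundles of this level and discard the others. An event without incoming edges takes level $0$, summary $(\lambda I,0)$ and the zero bundle.
2. *Promote.* If $m\ge k$, replace the summary by
$$\big(A^{\rm old}/m+A^{\rm new},\ h^{\rm old}/m+h^{\rm new}\big),$$
raise the level by one and empty the bundle.
3. *Act.* If $v\in W$, choose one action, using all channels as described below. If this channel *claims* $v$ and $v\notin X$, add the *ticket* $(1,A,h,x_vx_v^\top,r_vx_v)$ to the bundle.
4. *Send.* On each edge $(v,v')$, send the level, the summary and $p(v,v')$ times the bundle.

The level of $v$ means its level after step 2. It never decreases along an edge. Numbers are rounded to $O(\Lambda)$ bits, as specified in Appendix A.1.

**RCB algorithm** An acting event starts with $\mathcal A=\mathcal D_v$ and goes through the stages in order. In stage $s$ it runs the following test for each $b$ in increasing order, with the matrix $A$ and parameter $\rho$ of channel $(s,b)$. Ties are broken by a fixed rule.

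> Set $F=A$. For $i=1,\dots,b$, choose $y_i\in\mathcal A$ maximising $\|y\|_{F^{-1}}$. If $\|y_i\|_{F^{-1}}\le\rho$, stop: the test is *passed*. Otherwise add $\rho^{-2}y_iy_i^\top$ to $F$.

If a test is not passed, its channel claims the event. The event then plays $y_i$ for a uniformly random $i\le b$ and runs no further tests.

If all tests of stage $s$ are passed, the event computes $\hat\theta=(\sum_bA_b)^{-1}\sum_bh_b$ from its stage-$s$ summaries. It keeps those $x\in\mathcal A$ for which $x^\top\hat\theta$ is within $2\cdot2^{-s}$ of the maximum, and moves to the next stage. An event that is never claimed plays any remaining action.

### 2.1 Results for RCB

**Theorem 1.** *There is an absolute constant $C$ such that, for every schedule, one can compute routings in polynomial time for which RCB sends $O(d^2\Lambda^3)$ bits on each edge and*
$$\mathbb E\,\mathcal R\ \le\ C\Lambda^9\,\Psi\ \le\ 4C\Lambda^9\,\mathcal R^* .$$

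#### Communication Complexity

A message holds $O(d^2\Lambda^2)$ numbers, against $O(d^2\log(NT))$ for DCB. No identifiers of observations are sent. The schedule is needed only to compute the fractions $p$ and the exempt sets.

The theorem includes the case of a single agent whose memory is its only message. Reducing $d^2$ by a polynomial factor would therefore give a near-minimax linear bandit algorithm with subquadratic memory for arbitrary action sets. We know of no such algorithm.

#### Proof of Theorem 1

The routings come from the following result, which is proved after the theorem. Lemmas 1 to 3 are proved in the appendix.

**Proposition 1.** *Let $c=\lceil\log_2n\rceil+2$. For all positive integers $k,J$, one can find in polynomial time a routing with*
$$|X|+J\cdot\mathrm{load}\le9c^2\,\alpha(k,J).$$

**Step 1: Remove the rounding.** The *exact value* of a stored quantity is obtained by repeating the run with the same decisions and actions, but without rounding.

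**Lemma 1.** *Each stored mass is within $1$ of its exact value. Each stored summary matrix lies between $A/2$ and $2A$, where $A$ is its exact value. If all $|r_v|\le\Lambda$, each computed $\hat\theta$ is within Euclidean distance $1/(8n)$ of its exact value.*

From now on all symbols denote exact values. A promotion has $m\ge k/2$, and every event has mass at most $k+2\le3k$ when it sends.

If a channel claims $v$, each of the $b$ additions to $F$ multiplies its determinant by at least $3/2$. So, with $M_v=\rho^{-2}\sum_iy_iy_i^\top$,
$$\ln\det(A+M_v)\ge\ln\det A+0.4\,b. \tag{1}$$

If the test is passed, then $\|x\|^2_{F^{-1}}\le2\rho^2$ for all $x\in\mathcal A$. Let $V_b$ be the span of the vectors added to $F$, so that $\dim V_b<b$. In the decomposition $x=(F-A)F^{-1}x+AF^{-1}x$, the first term lies in $V_b$. The second has squared $A^{-1}$-norm $x^\top F^{-1}AF^{-1}x\le\|x\|_{F^{-1}}^2$. Hence
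$$\min_{z\in V_b}\|x-z\|_{A^{-1}}\le\sqrt2\,\rho\qquad\text{for all }x\in\mathcal A. \tag{2}$$

**Step 2: Show that no observation is counted twice.** A bundle of level $\ell$ is a combination of tickets issued at level $\ell$. The weight $w_u$ of ticket $u$ at event $v$ is at most the probability that a walk from $u$ with transition probabilities $p$ visits $v$. Thus $w_u\in[0,1]$. Writing $A_u$ for the summary matrix on ticket $u$, a promotion creates
$$A'=\sum_u\pi_uA_u+\sum_uw_ux_ux_u^\top,\qquad\pi_u=w_u/m,\quad\sum_u\pi_u=1, \tag{3}$$
and similarly for $h'$. By induction, every summary of level $\ell$ has the form
$$A=\lambda I+\sum_u\omega_ux_ux_u^\top,\qquad h=\sum_u\omega_ur_ux_u,\qquad\omega_u\in[0,1], \tag{4}$$
where only tickets of levels below $\ell$ occur. Indeed, the first sum in (3) is a convex combination of such expressions, and the second involves only tickets of level $\ell$. In particular, $\ln\det(A/\lambda)\le d\ln(1+nS^2)\le d\Lambda$.

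**Step 3: Reveal the randomness in order.** Give each event an independent *draw*, which selects its index $i$ if it is claimed. We reveal the randomness one stage at a time. Within stage $s$, for each $b$ in order and then each $\ell$ in order, reveal the draws of the events claimed by $(s,b)$ at level $\ell$. Afterwards, reveal the noise of all events claimed in stage $s$.

Each batch of events is determined by what was revealed before it. To see this, note that the earlier stages determine the sets $\mathcal A$ of stage $s$, and the earlier channels determine which events reach channel $(s,b)$. The levels, masses, matrices and tests of stage $s$ do not use the rewards of stage $s$.

Now suppose the draws of channel $(s,b)$ below level $\ell$ are known. A matrix of level at most $\ell$ involves only these draws. We can therefore simulate the channel in topological order, merely marking those events whose level exceeds $\ell$. This identifies the events claimed at level $\ell$, their matrices $A_u$ and their vectors $y_i$. It also identifies all promotions to level $\ell+1$, with their weights.

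An event is claimed at most once. Hence, conditionally on everything revealed earlier, the variables of each batch are independent and have their original laws.

**Step 4: Bound the estimation error.** The next lemma uses (2), (4) and Step 3.

**Lemma 2.** *Fix an event and a stage $s$. With probability at least $1-de^{-\Lambda}$, if the event passes all tests of stage $s$, then $|x^\top(\hat\theta-\theta)|\le\frac34\,2^{-s}$ for all $x\in\mathcal A$.*

**Step 5: Bound the number of levels.** The matrices $A_u$ in (3) may be very different, and $A'$ need not dominate any of them. However, $A'=\sum_u\pi_u(A_u+m\,x_ux_u^\top)$, so concavity gives
$$\ln\det A'\ge\sum_u\pi_u\Big[\ln\det A_u+\ln\big(1+m\|x_u\|^2_{A_u^{-1}}\big)\Big]. \tag{5}$$
This is a constant gain. The random choice among $b$ actions increases it to order $b$.

**Lemma 3.** *With probability at least $1-ne^{-\Lambda}$, every promotion in channel $(s,b)$ satisfies $\ln\det A'\ge\sum_u\pi_u\ln\det A_u+b/5$.*

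On this event, a summary of level $\ell$ has $\ln\det(A/\lambda)\ge\ell b/5$. By Step 2, at most $5d\Lambda/b+1\le J$ levels occur.

**Step 6: Count the tickets of one level.** Fix a channel and a level $\ell$. Let $D$ be the down-set of events of level at most $\ell$. If an event of $D$ receives a bundle of level $\ell$, it neither discards it nor is promoted. So the number of tickets of level $\ell$ equals the mass of that level that leaves $D$ or is dropped at the end of a trunk.

A trunk event at which this happens is the last event in $D$ of its chosen trunk. There are at most $r$ such events, and together they account for mass at most $3rk$.

Trunk events send mass only to trunk events. By induction in topological order, the mass on an edge out of any other event is at most the number of feeders using that edge. A path leaves $D$ at most once, so these edges carry mass at most $f$ out of $D$.

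Each level therefore has at most $3\cdot\mathrm{load}$ tickets. On the event of Lemma 3, the channel claims at most $|X|+3J\cdot\mathrm{load}$ events.

**Step 7: Sum the regret.** Each reward exceeds $\Lambda$ in absolute value with probability at most $e^{-\Lambda}$. There are at most $n$ stages and $d$ values of $b$. So the conclusions of Lemmas 1 to 3 all hold, except with probability $3n^2de^{-\Lambda}\le1/n$. The exceptional event contributes at most $2$ to the expected regret.

Otherwise, the computed estimates of stage $s$ have error at most $2^{-s}$ on $\mathcal A$. An optimal action is then never removed, and every action present in stage $s$ has regret at most $8\cdot2^{-s}$. Events that are never claimed have regret at most $4/n$ each. Thus, for any routings,
$$\mathbb E\,\mathcal R\le6+8\sum_{(s,b)}2^{-s}\min\big\{|W|,\ |X|+3J\cdot\mathrm{load}\big\}, \tag{6}$$
where $X$, $J$ and the load are those of channel $(s,b)$.

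For every positive integer $q$,
$$\alpha(qk,j)\le\alpha(k,qj)\le q\,\alpha(k,j). \tag{7}$$
For the first inequality, colour a $qk$-sparse set with $q$ colours in topological order, giving each element the colour least used by its predecessors. Every colour class is $k$-sparse. The second inequality is immediate.

In channel $(s,b)$ we have $k=2^{12}\Lambda^4b^24^s$, so (7) gives
$$\alpha(k,J)=O(\Lambda^5)\,\alpha\big(b^24^s,\lfloor d/b\rfloor\big)=O(\Lambda^5)\,2^s\Psi .$$
Proposition 1, (6) and $\Psi\ge1$ now yield $\mathbb E\,\mathcal R=O(\Lambda^9\Psi)$.

**Step 8: Show that $\mathcal R^*\ge\Psi/4$.** Fix $b\le\kappa$, $k\ge b^2$ and $j=\lfloor d/b\rfloor$. Take disjoint $k$-sparse sets $W_1,\dots,W_j$ of total size $\alpha(k,j)$, and give each its own block of $b$ coordinates. Events of $W_q$ receive the $2^b\le K$ actions $\{\pm b^{-1/2}\}^b$ in block $q$. All other acting events receive $\{0\}$.

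Let the noise be standard Gaussian, and let the coordinates of $\theta$ be independent random signs times $\frac12\sqrt{b/k}$. Then $\|\theta\|_2\le\sqrt d$ and $|x^\top\theta|\le1$.

The action at $v\in W_q$ is a function of the algorithm's randomness and the rewards at predecessors of $v$. Flipping one sign in block $q$ changes the conditional mean of fewer than $k$ of these rewards, each by $k^{-1/2}$. The relative entropy between the two laws is therefore at most $1/2$. By Pinsker's inequality, each sign of $x_v$ is wrong with probability at least $1/4$. A wrong sign costs $k^{-1/2}$, so the expected regret is at least $b\,\alpha(k,j)/(4\sqrt k)$. ∎

#### Proof of Proposition 1

A *thick chain* consists of events $z_0\prec z_1\prec\dots\prec z_t$ and *blocks* $B_1,\dots,B_t\subseteq W$ of size $k$, such that $z_{i-1}\prec u\prec z_i$ for all $u\in B_i$. We cover most of $W$ with the blocks of a few thick chains.

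*Layers.* Given $Y\subseteq W$, let $Y_1$ consist of the elements with fewer than $k$ predecessors in $Y$. Remove $Y_1$ and repeat. This partitions $Y$ into nonempty $k$-sparse layers $Y_1,\dots,Y_H$, where $H=H(Y)$.

Every $v\in Y_{i+1}$ has at least $k$ predecessors in $Y_i$. Indeed, take $v'\preceq v$ minimal in $Y_{i+1}\cup\dots\cup Y_H$. Since $v'\notin Y_i$, it has at least $k$ predecessors in $Y_i\cup\dots\cup Y_H$. By minimality, they all lie in $Y_i$.

*One thick chain.* Let $z\in Y_i$ with $i>c$. There are at least $k^c$ sequences $z\succ v_1\succ\dots\succ v_c$ with $v_a\in Y_{i-a}$. Some $z'\in Y_{i-c}$ ends at least $k^c/n\ge(k/2)^{c-1}$ of them.

Let $n_a$ count the elements of $Y_{i-a}$ strictly between $z'$ and $z$. Then $n_1\cdots n_{c-1}\ge(k/2)^{c-1}$, and the inequality of arithmetic and geometric means gives
$$n_1+\dots+n_{c-1}\ge(c-1)k/2\ge k .$$
So a block fits between $z'$ and $z$. Starting in $Y_H$ and repeating, we obtain a thick chain in $Y$ with $\lfloor(H-1)/c\rfloor$ blocks. This is at least $H/(2c)$ when $H>c$.

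*The cover.* Start with $Y=W$. While $H(Y)>cJ$, find such a chain and delete its blocks from $Y$. This takes polynomial time. The final set $X$ has at most $cJ$ layers, so $|X|\le c\,\alpha(k,J)$.

Let $r_q$ be the number of chains found at moments when $2^{q-1}<H(Y)\le2^q$. Their blocks are disjoint and contain at least $r_qk2^q/(4c)$ events. All these events belonged to $Y$ at the first such moment, so they are covered by at most $2^q$ sets that are $k$-sparse. If $r_q>0$ then $2^q\ge J$, and the best $J$ of these sets show that
$$\alpha(k,J)\ge r_qkJ/(4c).$$
At most $c$ values of $q$ occur. The total number $r$ of chains therefore satisfies $rkJ\le4c^2\alpha(k,J)$.

*The routing.* For each chain, take a trunk through $z_0,\dots,z_t$, and a feeder from each $u\in B_i$ to $z_i$. If this feeder leaves a down-set $D$, then $z_{i-1}\in D$ and $z_i\notin D$. This happens for at most one $i$ per chain, so $f\le rk$. Hence
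$$|X|+J\cdot\mathrm{load}\le|X|+2rkJ\le9c^2\alpha(k,J).\qquad∎$$

Conversely, a $k$-sparse set meets the blocks of a thick chain in fewer than $2k$ events, so $\alpha(k,J)\le|X|+2rkJ$. The construction therefore also approximates $\Psi$ within a factor $O(\log^2n)$.

Many chains may share an edge, so running a separate learner on each chain would not keep messages short. RCB mixes their traffic, and Steps 5 and 6 show that this does no harm.

## 3. Unknown Contact Times and Adaptive Action Sets

Consider $N$ agents on a known connected undirected graph, each acting in rounds $1,\dots,T$. The events are the pairs $(i,t)$. There is an edge from $(i,t)$ to $(i,t+1)$, and to $(i',t+1)$ if the link from $i$ to $i'$ is up in round $t$.

Suppose each direction of each link is up at least once in any $\tau$ consecutive rounds. These times are fixed in advance, but an agent learns only which of its links are up in the current round.

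### 3.1 Results for Connected Graphs

**Theorem 2.** *On every connected graph, RCB can be run with $\tilde O(d^2)$-bit messages so that*
$$\mathbb E\,\mathcal R=\tilde O\big(\sqrt{d\kappa NT}+Nd\sqrt\tau\big).$$
*If $T\ge d\tau$, $NT\ge d\kappa$, and links are up exactly in the rounds divisible by $\tau$, then $\mathcal R^*=\Omega(\sqrt{d\kappa NT}+Nd\sqrt\tau)$ on every graph.*

*Proof.* For a channel with threshold $k$, put $q=\lfloor\sqrt{k/\tau}\rfloor$ and $\Delta=2q\tau$. Choose a maximal set of *centres* at pairwise distance greater than $2q$. Their balls of radius $q$ are disjoint, and each contains at least $\min\{N,q+1\}$ agents. So there are $r\le\max\{1,N/(q+1)\}$ centres. Every agent is within distance $2q$ of a centre.

The trunks are the event sequences of the centres. Feeders follow a breadth-first forest towards the centres, crossing each link at the first opportunity. Thus an agent simply keeps its bundle until the link to its parent is up, which needs no knowledge of the future. The last $\Delta$ rounds are exempt, so $|X|\le N\Delta$.

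Fix a down-set $D$ and an agent $i$. Let $t^*$ be the last round in which the centre of $i$ has its event in $D$, or $0$ if there is none. A message between $i$ and its centre takes at most $\Delta$ rounds in either direction. So the feeder from $(i,t)$ can leave $D$ only if $t^*-\Delta<t\le t^*+\Delta$. Hence $f\le2N\Delta$, and
$$\mathrm{load}\le5N\sqrt{k\tau}+k. \tag{8}$$
The term of channel $(s,b)$ in (6) is therefore
$$\tilde O\big(Nd\sqrt\tau+\min\{2^{-s}NT,\ 2^sdb\}\big)=\tilde O\big(Nd\sqrt\tau+\sqrt{d\kappa NT}\big).$$

For the lower bound, the events of each period of $\tau$ rounds form a $\tau$-sparse set. Thus $\alpha(\tau,d)\ge Nd\tau$, and $\Psi\ge Nd\sqrt\tau$. Also, any $k$ events form a $k$-sparse set. Taking $b=\kappa$ and $k=\lceil NT/\lfloor d/\kappa\rfloor\rceil$ gives $\Psi\ge\frac12\sqrt{d\kappa NT}$. Step 8 finishes the proof. ∎

A path on which agents alternate between their two neighbours has $\tau=2$. Up to logarithms, it matches the complete graph with unlimited messages, even in the additive term.

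The same holds for the directed ring, the round-robin protocol that Korda et al. set aside because of its linear delay. Split the ring into arcs of at most $a=\min\{N,\lceil\sqrt k\rceil\}$ agents, and move the arcs forward one step every two rounds. Two events of one moving arc are comparable if they are at least $2a$ rounds apart. So a $k$-sparse set has at most $2a^2+k$ events in each of the $\lceil N/a\rceil$ arcs. This gives $\alpha(k,j)=O(j(N\sqrt k+k))$. Together with $\alpha\le NT$, it gives $\Psi=O(\sqrt{d\kappa NT}+Nd)$, and Theorem 1 applies.

### 3.2 Results for Adaptive Action Sets

Now let the events occur in a fixed topological order, and let $\mathcal D_v$ depend on everything that happened earlier. The noise need only be conditionally centred and 1-subGaussian. Put $\Psi_1=\max_k\alpha(k,d)/\sqrt k$, so that $\Psi_1\le\Psi$.

**Theorem 3.** *Run RCB with only the channels $b=1$, and with $\rho^{-2}=32d\Lambda^24^s$, $k=8\rho^{-2}$ and $J=2d\Lambda$. Against adaptive action sets, its expected regret is $O(\Lambda^6\sqrt d\,\Psi_1)$ on every known schedule. With the routings of Theorem 2, it is $\tilde O(d\sqrt{NT}+Nd^{3/2}\sqrt\tau)$.*

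The proof is in Appendix A.3.

## 4. Discussion

**Relationship to existing literature** Earlier bounds on communication for linear bandits concern particular architectures. Korda et al. (2016) treat uniform gossip, while Wang et al. (2020) and Amani et al. (2023) mainly treat a central server. On general graphs, the regret bound of Amani and Thrampoulidis (2021) depends on the spectral gap. That of Dubey and Pentland (2020) depends on a clique cover and uses forwarding of individual observations. Chan et al. (2021) study the additive cost of acting in parallel under full sharing.

The closest precedent for Theorem 2 is Barnea, Lancewicki and Mansour (2025), who obtain diameter-free bounds with short messages for a common finite set of arms. For adversarial losses, by contrast, the lower bound of Qiu, Zhang and Cesa-Bianchi (2026) does depend on the spectral gap.

Several of our tools are classical:

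- The stages that create independence come from Auer (2002) and Chu et al. (2011).
- The determinant as a measure of progress is used as in Abbasi-Yadkori et al. (2011).
- Averaging information matrices of unknown overlap is the covariance intersection of Julier and Uhlmann (1997).
- Splitting bundles while conserving mass follows Kempe et al. (2003).
- Lemma 2 adapts the bound on Gaussian width by distances to subspaces (see Pisier, 1989), and Step 8 is the usual hypercube argument.

For $k=1$, Greene and Kleitman (1976) give an exact duality between $\alpha(1,J)$ and chain covers, extending Dilworth's theorem. Proposition 1 is an approximate version for every $k$. Fox and Pham (2024, Lemma 6) also find chains of blocks between separating elements. Their alternative outcome is a large set in which elements have $O(\sqrt{nk})$ predecessors or successors, whereas our application needs a bound close to $k$.

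**Discussion** Theorem 1 requires the schedule to be known. This covers random gossip generated from a shared seed, but we make no claim for arbitrary unknown schedules. The powers of $\Lambda$ are large, so the result concerns rates and not practical performance. We have not shown that $d^2$ bits are necessary, or that Theorem 3 is tight on every schedule.

If the agents form known clusters with different parameters, Theorem 1 applies to each cluster, with the other agents serving as relays. The message size is then multiplied by the number of clusters. Discovering the clusters on a general schedule is not addressed here.

## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. Improved algorithms for linear stochastic bandits. NIPS, 2011.

Amani, S., Lattimore, T., György, A. and Yang, L. F. Distributed contextual linear bandits with minimax optimal communication cost. ICML, 2023. arXiv:2205.13170.

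Amani, S. and Thrampoulidis, C. Decentralized multi-agent linear bandits with safety constraints. AAAI, 2021. arXiv:2012.00314.

Auer, P. Using confidence bounds for exploitation-exploration trade-offs. JMLR 3, 2002.

Barnea, I., Lancewicki, T. and Mansour, Y. Individual regret in cooperative stochastic multi-armed bandits. NeurIPS, 2025. arXiv:2411.06501.

Chan, J., Pacchiano, A., Tripuraneni, N., Song, Y. S., Bartlett, P. and Jordan, M. I. Parallelizing contextual bandits. arXiv:2105.10590, 2021.

Chu, W., Li, L., Reyzin, L. and Schapire, R. Contextual bandits with linear payoff functions. AISTATS, 2011.

Dubey, A. and Pentland, A. Kernel methods for cooperative multi-agent contextual bandits. ICML, 2020. arXiv:2008.06220.

Fox, J. and Pham, H. T. A multipartite analogue of Dilworth's theorem. arXiv:2401.00827, 2024.

Greene, C. and Kleitman, D. J. The structure of Sperner $k$-families. J. Combin. Theory A 20, 1976.

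Julier, S. J. and Uhlmann, J. K. A non-divergent estimation algorithm in the presence of unknown correlations. American Control Conference, 1997.

Kempe, D., Dobra, A. and Gehrke, J. Gossip-based computation of aggregate information. FOCS, 2003.

Korda, N., Szörényi, B. and Li, S. Distributed clustering of linear bandits in peer to peer networks. ICML, 2016. arXiv:1604.07706.

Pisier, G. *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press, 1989.

Qiu, H., Zhang, M. and Cesa-Bianchi, N. Near-optimal regret for distributed adversarial bandits: a black-box approach. arXiv:2602.06404, 2026.

Wang, Y., Hu, J., Chen, X. and Wang, L. Distributed bandit learning: near-optimal regret with efficient communication. ICLR, 2020. arXiv:1904.06309.

## A. Supplementary Material

### A.1 More on Communication Complexity

Put $Q=2n\Lambda$ and $\eta=(2ndS)^{-C_0}$, for a large absolute constant $C_0$. A summary is rounded once, when it is created, and a bundle is rounded whenever it is sent. Each entry is clipped to $[-2nQ,2nQ]$ and rounded to a multiple of $\eta$. It therefore takes $O(\Lambda)$ bits, as does the level, which is at most $n$.

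*Proof of Lemma 1.* Suppose all $|r_v|\le\Lambda$. The identity (4) holds for exact values whatever decisions were taken. So exact summaries have entries of size at most $Q$, and exact bundles at most $nQ$. Let $e_\ell$ be the largest entrywise error in a summary of level $\ell$, so that $e_0\le\eta$. We show inductively that all errors are far below $1$, so clipping never occurs.

A stored bundle equals the combination of the stored tickets with the exact weights $w_u$, plus rounding errors from at most $n^2$ edges. Each of these errors has a coefficient in $[0,1]$, so they total at most $n^2\eta$ per entry.

At a promotion the stored mass $\hat m$ is at least $1$, and $|\hat m-m|\le n^2\eta$. Dividing by $\hat m$, adding the new data and rounding gives
$$e_{\ell+1}\le e_\ell(1+n^2\eta)+n^2\eta(1+Q)+n^2\eta+\eta\le e_\ell+5n^2Q\eta .$$
Thus all summary errors are at most $6n^3Q\eta$.

Exact summary matrices dominate $S^{-2}I$. Near them, the map $(A,h)\mapsto A^{-1}h$ has a Lipschitz constant polynomial in $n,d,S$. All three claims follow for large $C_0$. The bounds for masses and matrices did not use the assumption on the rewards. ∎

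### A.2 Proofs of Intermediary Results for RCB

*Proof of Lemma 2.* Condition on everything revealed before the noise of stage $s$. This fixes $\mathcal A$, the weights, the actions and the subspaces $V_b$.

Let $L\le\min\{d,\Lambda\}$ be the number of values of $b$, and put $A=\sum_bA_b$. Different channels use different observations. So (4) gives $A=L\lambda I+\sum_u\omega_ux_ux_u^\top$ with $\omega_u\in[0,1]$. With $y=A^{-1/2}x$ and $\zeta=A^{-1/2}\sum_u\omega_u\xi_ux_u$,
$$x^\top(\hat\theta-\theta)=y^\top\zeta-L\lambda\,x^\top A^{-1}\theta .$$
Since $V_1=\{0\}$, (2) bounds the last term by $\sqrt{2L}\,\rho_1\le2^{-s}/4$, where $\rho_b$ is the parameter of channel $(s,b)$.

Because $\omega_u^2\le\omega_u$, we have $\mathbb E\,e^{a^\top\zeta}\le e^{\|a\|^2/2}$ for all $a$. If $P$ is an orthogonal projection of rank at most $2b$ and $g$ is an independent standard Gaussian vector, then
$$\mathbb E\,e^{\|P\zeta\|^2/4}=\mathbb E\,e^{g^\top P\zeta/\sqrt2}\le\mathbb E\,e^{\|Pg\|^2/4}\le2^b .$$
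Hence $\|P\zeta\|^2\le8b\Lambda$ with probability at least $1-e^{-\Lambda}$.

For $0\le i<L$, let $P_i$ project onto $A^{-1/2}(V_1+V_2+V_4+\dots+V_{2^i})$, and let $P_L=I$. Then $P_0=0$, so
$$y=\sum_{i<L}y^{(i)},\qquad y^{(i)}=(P_{i+1}-P_i)y .$$
Fix $i$ and put $b=2^i$. By (2) and $A\succeq A_b$, we have $\|y^{(i)}\|\le\sqrt2\rho_b$. We claim that, with probability at least $1-e^{-\Lambda}$, for all $x\in\mathcal A$,
$$|\zeta^\top y^{(i)}|\le\sqrt2\rho_b\sqrt{8b\Lambda}=2^{-s}/(2\Lambda).$$

If $i<L-1$, or if $\kappa=d$, the projection $P_{i+1}-P_i$ has rank at most $2b$, and the claim follows from the bound above. Otherwise $K\le2^{2b}$, and a union bound over $x$ gives failure probability at most $2Ke^{-4b\Lambda}\le e^{-\Lambda}$. Summing over $i$ gives $|y^\top\zeta|\le2^{-s}/2$. ∎

*Proof of Lemma 3.* Condition on everything revealed before the draws of level $\ell$, and fix a promotion to level $\ell+1$. By Step 3, the quantities $w_u$, $A_u$ and $M_u$ are fixed. The actions $x_u$ are independent and uniform on the lists $y_{u,1},\dots,y_{u,b}$. Put
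$$\bar A=\sum_u\pi_uA_u,\qquad\Gamma=\ln\det A'-\sum_u\pi_u\ln\det A_u,$$
$$g_u(B)=\ln\det(B+M_u)-\ln\det B,\qquad\bar g=\sum_u\pi_ug_u(A').$$
Each $g_u$ is decreasing in the positive definite order. By concavity, $\Gamma\ge\ln\det A'-\ln\det\bar A\ge0$.

We first bound $\Gamma+2\bar g$ from below. Concavity of $\ln\det$ and monotonicity of $g_u$ give
$$\ln\det(A_u+M_u)+\ln\det A'\le2\ln\det\frac{A_u+A'+M_u}2\le2\ln\det\frac{A_u+A'}2+2g_u(A').$$
Average with the weights $\pi_u$. Since $\bar A\preceq A'$, the average of $\ln\det\frac{A_u+A'}2$ is at most $\ln\det A'$. Using (1), we obtain
$$0.4\,b\le\Gamma+2\bar g. \tag{9}$$

We next bound $\bar g$ in terms of $\Gamma$. Build $A'$ from $\bar A$ by adding the terms $w_ux_ux_u^\top$ in a fixed order. Let $B_u$ be the matrix just before term $u$ is added, and put
$$Z_u=w_u\rho^2\ln\big(1+\rho^{-2}\|x_u\|^2_{B_u^{-1}}\big).$$
Since $w_u\rho^2\le1$, concavity gives $Z_u\le\ln(1+w_u\|x_u\|^2_{B_u^{-1}})$. These bounds telescope, so $\sum_uZ_u\le\Gamma$. Also,
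$$0\le Z_u\le\rho^2\ln(1+\rho^{-2}S^2)\le\rho+\rho^2\Lambda\le1 .$$

Let $\mu_u$ be the mean of $Z_u$ given the earlier terms. By Hadamard's inequality and $B_u\preceq A'$,
$$\mu_u=\frac{w_u\rho^2}b\sum_{i=1}^b\ln\big(1+\rho^{-2}\|y_{u,i}\|^2_{B_u^{-1}}\big)\ge\frac{w_u\rho^2}b\,g_u(B_u)\ge\frac{w_u\rho^2}b\,g_u(A').$$
As $m\ge k/2$, this gives $\sum_u\mu_u\ge32\Lambda\bar g$.

Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb E\exp\sum_u(\mu_u/2-Z_u)\le1$. So, with probability at least $1-e^{-\Lambda}$,
$$32\Lambda\bar g\le2\Gamma+2\Lambda .$$
Then $2\bar g\le(\Gamma+1)/8$, and (9) gives $\Gamma\ge b/5$.

Each event is promoted at most once in the channel. Summing over levels, the expected number of failing promotions is at most $ne^{-\Lambda}$. ∎

### A.3 Proof of Theorem 3

Steps 1, 2 and 6 are deterministic and still apply. A promotion has $m\ge4\rho^{-2}$, and each of its tickets has $\|x_u\|^2_{A_u^{-1}}\ge\rho^2/2$. By (5), it gains at least $\ln3>1$. So every level is at most $d\Lambda$, and at most $J$ levels occur. It remains to replace Lemma 2, since the weights in (4) may now depend on the noise.

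Fix a channel. For $u\prec z$, let $P(u,z)$ be the probability that the walk from $u$ with transition probabilities $p$ visits $z$, and let $P(u,z)=0$ otherwise. These numbers are deterministic.

If $z$ is promoted from level $\ell$, all its predecessors have level at most $\ell$. So no ticket of level $\ell$ is discarded or used up on a path to $z$. The weight of $u$ in this promotion is therefore exactly
$$w_u(z,\ell)=P(u,z)\,\mathbf 1\{u\text{ issues a ticket of level }\ell\}.$$
By (3) and induction, every summary of level $\ell$ is a convex combination of summaries of the form (4) with weights
$$\omega_u=\sum_{i<\ell}w_u(z_i,i),$$
indexed by sequences $(z_0,\dots,z_{\ell-1})$ of events. There are at most $2n^{d\Lambda}$ such sequences in all. For a fixed sequence, $\omega_u$ lies in $[0,1]$ and is determined before $r_u$ is observed.

We use Theorem 1 of Abbasi-Yadkori et al. (2011). It states that if the vectors $a_u$ are predictable, the $\epsilon_u$ are conditionally 1-subGaussian, and $A=\lambda I+\sum_ua_ua_u^\top$, then with probability at least $1-\delta$,
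$$\Big\|\sum_u\epsilon_ua_u\Big\|^2_{A^{-1}}\le\ln\det(A/\lambda)+2\ln(1/\delta).$$
Apply it to each sequence, with $a_u=\sqrt{\omega_u}\,x_u$, $\epsilon_u=\sqrt{\omega_u}\,\xi_u$ and $\delta=e^{-\Lambda}/(2n^{d\Lambda})$. With probability at least $1-e^{-\Lambda}$, all sequences satisfy
$$\Big\|\sum_u\omega_u\xi_ux_u\Big\|^2_{A^{-1}}\le2d\Lambda^2 .$$
The map $(a,A)\mapsto a^\top A^{-1}a$ is jointly convex. So the same bound holds for all convex combinations, and hence for all summaries.

It follows that $\|\hat\theta-\theta\|_A\le\sqrt{2d}\,\Lambda+1\le2\sqrt d\,\Lambda$. By (2), the error on $\mathcal A$ after a passed test is at most $2^{-s}/2$. Hence (6) holds as before.

By (7),
$$\alpha(k,J)=O(\Lambda^3)\,\alpha(d4^s,d)=O(\Lambda^3)\,2^s\sqrt d\,\Psi_1 .$$
Proposition 1 and (6) give the first bound. With the routings of Theorem 2, (8) bounds the term of stage $s$ in (6) by $\tilde O(Nd^{3/2}\sqrt\tau+\min\{2^{-s}NT,\,2^sd^2\})$, which gives the second. ∎
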